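# Subgradient complexity of nonconvex composite optimization under the proximal Polyak-Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many subgradients of a convex $\chi$-Lipschitz function $h$ are needed to minimize $f+h$ to accuracy $\epsilon$, when $f$ is $L$-smooth and the sum satisfies the proximal Polyak-Łojasiewicz inequality with constant $\mu$. Wang and Zhang gave the upper bound $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$. We show that the dimension-free complexity is $\Theta(L\chi^2/(\mu^2\epsilon))$, provided that $L/\mu$ exceeds a universal constant and $\epsilon$ is at most a small universal multiple of $\chi^2/(\mu\log(L/\mu))$. This is $L/\mu$ times the complexity of the strongly convex case. The lower bound holds for randomized algorithms that know $f$ completely and access $h$ through any local oracle. We also show that the logarithm in the restriction on $\epsilon$ has the correct order: when $f$ is known, an extrapolation method beats the bound by an unbounded factor as $\mu\epsilon\log(L/\mu)/\chi^2\to\infty$.

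**Keywords:** composite optimization, proximal Polyak-Łojasiewicz inequality, inexact subproblem solution, subgradient, lower bound, nonconvex

**Mathematics Subject Classification 2010:** 90C26, 90C60, 68Q17

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d}\quad F(x)=f(x)+h(x),\tag{1.1}$$

whose optimal value $F^*$ is finite. Write

$$q_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+h(y)$$

for the proximal subproblem at $x$. We make three assumptions, in which $L\ge\mu>0$ and $\chi>0$.

**A1** The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**A2** The function $h:\mathbb R^d\to\mathbb R$ is convex and $\chi$-Lipschitz.

**A3** The proximal Polyak-Łojasiewicz (PPL) inequality [3] holds:

$$F(x)-\min q_x\ge\frac\mu L\,(F(x)-F^*),\qquad\forall x\in\mathbb R^d.$$

For a target accuracy $\epsilon>0$, the complexity depends on the two ratios

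$$\kappa=\frac L\mu\qquad\text{and}\qquad Q=\frac{\chi^2}{\mu\epsilon}.$$

Wang and Zhang [15] treat (1.1) when the proximal subproblems cannot be solved exactly. Their PPL-IPSS algorithm converges linearly in terms of component gradients of $f$. If a subgradient method is used for the subproblems, their best bound on the number of subgradients of $h$ is $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ [15, Subsection 3.3]. They work in a metric $M$, which the substitution $x\mapsto M^{1/2}x$ reduces to the identity, with $\chi$ then measured in that metric. We ask how far their subgradient count can be lowered, and how it must depend on $\kappa$.

If $f$ is $\mu$-strongly convex, the answer is $\Theta(Q)$, independently of $L$. The lower bound is classical [12], and gradient sliding attains it with few gradients of $f$ [7]. For smooth problems under the Polyak-Łojasiewicz inequality, Yue *et al.* [16] proved that the gradient complexity is linear in $\kappa$. Lower bounds for finite sums and for noisy gradients were given in [14] and in [10, 13], respectively. None of these bounds concerns subgradients of a convex term.

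The closest lower bound is due to Li and Pan [9]. They prove that, for small $\delta$, a $\delta$-stationary point of a $G$-Lipschitz, $\rho$-weakly convex function with initial gap $\Delta$ requires $\Omega(\rho G^2\Delta/\delta^4)$ queries, even for randomized algorithms. Formally substituting $\delta^2=\mu\epsilon$ and $\Delta=\epsilon$ suggests the order $\kappa Q$. However, that theorem does not impose a Polyak-Łojasiewicz inequality, and it does not confine the unknown part of the objective to a convex Lipschitz term.

### Contributions

Our main result, Theorem 3.1, is that $\Omega(\kappa Q)$ calls to any local oracle for $h$ are necessary when $\kappa\ge C_0$ and $Q\ge C_0\log\kappa$, where $C_0$ is universal. It holds for randomized algorithms, in dimension polynomial in $\kappa Q$, and with one function $f$ that the algorithm knows in full. Hence no use of second-order information about $f$, and no variance reduction scheme, can improve it. An elementary choice of tolerances gives the matching upper bound (Theorem 2.1) and removes the logarithm from the bound in [15].

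If $f$ is known and $Q\le1/5$, no call is needed at all. So for large $\kappa$ the lower bound misses only a window of accuracies of logarithmic width. Theorem 4.1 shows that this window is real: with $f$ known, $\mathcal O(\kappa Q\sqrt{Q/\log\kappa})$ calls suffice.

The usual hard instances are chains of about $\kappa$ orthogonal links. Such a chain descends by $\epsilon$ over a distance of order $\sqrt{\epsilon/L}$, so it fits into a $\chi$-Lipschitz term only when $Q\gtrsim\kappa$. To reach $Q\asymp\log\kappa$ we hide directions at all dyadic scales at once. Convexity of $h$ causes a second difficulty. The nonconvex constraints must be placed in $f$, and the hidden directions must stay hidden even at query points that violate these constraints.

Several ingredients come from earlier work. Maxima of shifted random linear forms and the hiding argument follow [11, 2]. The function $b_u$ below is a variant of the channel function of Kornowski and Shamir [4]. A clock coordinate was used for local search lower bounds by Zhang [17]. The multiscale geometry is modeled on Bourgain's embedding of trees into Hilbert space [1], and Section 4 adapts the parallelogram argument behind the optimality of that embedding [1, 8]. For a related recent lower bound in nonsmooth optimization, see [5].

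### Notations and Organizations

We write $r_+=\max\{r,0\}$ and $\partial F=\nabla f+\partial h$. The letter $C$ denotes a universal constant that may change between occurrences.

Section 2 defines the oracle model and proves the upper bound. Section 3 proves the lower bound. Section 4 treats the low accuracy regime, and Section 5 is a summary.

## 2 Oracle model and an inexact proximal algorithm

A *call* at $x$ returns $h(x)$ and an arbitrary element of $\partial h(x)$.

DEFINITION **2.1.** *The subgradient complexity $\mathcal N=\mathcal N(L,\mu,\chi,\epsilon)$ is the least $N$ with the following property. For every $d$ and every $f$ satisfying **A1**, some randomized algorithm, which may depend on $f$ arbitrarily, makes at most $N$ calls and returns $\hat x$ with $\mathbb E[F(\hat x)-F^*]\le\epsilon$ whenever **A2** and **A3** hold.*

The lower bound will allow any *local oracle*, meaning one that answers identically at $x$ for two functions that agree near $x$. For example, the oracle may return the whole set $\partial h(x)$.

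By **A1** we have $F\le q_x$ and $q_x(x)=F(x)$. We first record the cost of one subproblem.

LEMMA **2.1.** *Under **A1** and **A2**, a point $y$ with $q_x(y)\le\min q_x+\delta$ can be computed from $\nabla f(x)$ and at most $8\chi^2/(L\delta)$ calls.*

*Proof.* Put $y_0=x-\nabla f(x)/L$ and $N=\lfloor8\chi^2/(L\delta)\rfloor$. If $N=0$, return $y_0$, whose error is at most $\chi^2/(2L)$. Otherwise run the subgradient method on $q_x$ with step sizes $2/(L(k+1))$:

$$y_k=\frac{k-1}{k+1}\,y_{k-1}+\frac2{k+1}\Big(y_0-\frac{p_{k-1}}L\Big),\qquad p_{k-1}\in\partial h(y_{k-1}).$$

All iterates lie within $\chi/L$ of $y_0$, so the subgradients of $q_x$ that are used have norm at most $G=2\chi$. For an $L$-strongly convex function, [6, Section 3.2] bounds the error of $\frac2{N(N+1)}\sum_{k=1}^Nky_{k-1}$ by $2G^2/(L(N+1))$, which is at most $\delta$. □

---

**Algorithm 2.1** Inexact proximal gradient method

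**Input:** $x_0$ and $\Delta_0\ge F(x_0)-F^*$. Set $k=0$.

1. **while** $\Delta_k>\epsilon$ **do**
2. Compute $x_{k+1}$ by Lemma 2.1 with $x=x_k$ and $\delta=\Delta_k/(2\kappa)$.
3. Set $\Delta_{k+1}=(1-\frac1{2\kappa})\Delta_k$ and increase $k$ by one.
4. **end while**

**Output:** $x_k$.

---

THEOREM **2.1.** *Under **A1**–**A3**, Algorithm 2.1 returns a point with $F(x_k)-F^*\le\epsilon$. It uses at most $\lceil2\kappa(\log(\Delta_0/\epsilon))_+\rceil$ gradients of $f$ and at most $32\kappa Q$ calls. Moreover, $\mathcal N\le32\kappa Q$.*

*Proof.* If $F(x_k)-F^*\le\Delta_k$, then **A3** gives

$$F(x_{k+1})-F^*\le(1-1/\kappa)\Delta_k+\Delta_k/(2\kappa)=\Delta_{k+1}.$$

Iteration $k$ makes at most $16\chi^2/(\mu\Delta_k)$ calls, and $\sum_{k:\Delta_k>\epsilon}1/\Delta_k\le2\kappa/\epsilon$.

For the last claim we need a starting point. Since $f\ge F^*-h$, the function $f+2\chi\|\cdot\|$ has a minimizer $x_0$, which is determined by $f$ alone. There $\|\nabla f(x_0)\|\le2\chi$, so $F(x_0)-\min q_{x_0}\le9\chi^2/(2L)$. By **A3**,

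$$F(x_0)-F^*\le5\chi^2/\mu.\tag{2.1}$$

This gives a valid $\Delta_0$ without any call. □

**Remark 2.1.** *The same order is available for PPL-IPSS. In the notation of [15], take $B_t^k=4LI$, $b=m^2$ and $32\kappa\le Sm\le64\kappa$. In round $s$, solve the subproblems as in Lemma 2.1 to the constant tolerance $2^{-s}\Delta_0/(48\kappa)$. Then inequality (3.15) of [15] gives $e_s\le e_{s-1}/4+2^{-s-1}\Delta_0$ for the expected gaps, so $e_s\le2^{-s}\Delta_0$. The calls form a geometric series with sum $\mathcal O(\kappa Q)$.*

To verify **A3** for our examples we use a known implication [3], which we prove with an explicit constant.

LEMMA **2.2.** *Suppose that **A1** and **A2** hold, $0<\mu'\le L$, and $\|\zeta\|^2\ge2\mu'(F(x)-F^*)$ for all $x$ and $\zeta\in\partial F(x)$. Then **A3** holds with $\mu=\mu'/7$.*

*Proof.* Let $y$ minimize $q_x$ and put $D=F(x)-q_x(y)\ge\frac L2\|y-x\|^2$. By **A1**, $q_x(y)\le F(y)+2D$. The set $\partial F(y)$ contains $\nabla f(y)-\nabla f(x)-L(y-x)$, whose squared norm is at most $8LD$. Hence $F(x)-F^*\le3D+4LD/\mu'\le7LD/\mu'$. □

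## 3 Lower bound for (1.1) with known f

The hard instance has a scalar clock $t$, and $f$ rewards advancing the clock up to a time $T$. The function $h$ hides unit vectors, indexed by *keys*. A key of scale $\sigma$ must be displayed by $x$ for a period of order $\sigma$, or else $h$ charges a penalty of order $\sigma$. Its vector can be learned only at points that display a key which unlocks it. Each of the $T$ keys of scale one takes order $K$ calls to learn. In the end we take $T\asymp\kappa$ and $K\asymp Q$.

### 3.1 Construction

Fix an integer $J$ larger than a universal constant, and an integer $K\ge\max\{J+1,50\}$. Put $T=2^J$ and $R=10^4$.

**Keys.** A key is a pair $u=(m,i)$ with $0\le m\le J$ and $1\le i\le2^{J-m}$. It has level $m$, scale $\sigma_u=2^m$, date $t_u=i2^m$ and phase $s_u=(t-t_u)/\sigma_u$. The *root* is $(J,1)$. We use the same notation for one extra index $o=(0,0)$, which is not a key.

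The arrows $u\to c$ into a key $c=(m,i)$ are the following.

| $u$ | present if | $s_u$ in terms of $s=s_c$ |
|---|---|---|
| $(0,i-1)$ | $m=0$ | $s+1$ |
| $(m-1,2i)$ | $m>0$ | $2s$ |
| $(m+1,\lceil i/2\rceil)$ | $m<J$ | $s/2$ or $(s-1)/2$ |

In the first row $t_u=t_c-1$, and in the others $t_u\ge t_c$. Always $\sigma_c/2\le\sigma_u\le2\sigma_c$.

A *block* is a pair $\beta=(m,j)$ with $0\le m\le J$ and $0\le j<100$. It has level $m$ and scale $\sigma_\beta=2^m$. The index $u=(m,i)$ belongs to the block $\beta(u)=(m,i\bmod100)$. A key is *live* at time $t$ if $|s_u|\le41$, and *dead* otherwise.

Fix once and for all a $C^2$ function $\tau:\mathbb R\to[-2R,256]$ such that

$$\tau(s)=4(s-1)(17-s)\ \text{ on }[0,18],\qquad\tau\le-68\ \text{ off }[0,18],\qquad\tau(s)=-2R\ \text{ for }|s|\ge20.$$

LEMMA **3.1.** *The following properties hold.*

*(a) On $[2,8]$ we have $\tau\ge60$ and $\tau'\ge8$.*

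*(b) If $s_c\in[0,2]$, or if $s_c\in[8,18]$ and $c$ is not the root, then some arrow $u\to c$ satisfies $\sigma_u\tau(s_u)\ge\sigma_c(\tau(s_c)+18)$.*

*(c) Each block has at most one live key. If $c$ is dead and $u\to c$, then $\tau(s_c)=\tau(s_u)=-2R$.*

*Proof.* Parts (a) and (c) follow from the definitions and the table. For (b), on $[0,2]$ we have

$$\tau(s+1)-\tau(s)=68-8s,\qquad\tfrac12\tau(2s)-\tau(s)=34-4s^2,$$

and on $[8,18]$ we have

$$2\tau(s/2)-\tau(s)=2s^2-68,\qquad2\tau((s-1)/2)-\tau(s)=2s^2+4s-142.$$

Each expression is at least $18$ on its interval. □

**Hidden vectors.** Let $K_u=K$ for keys of level $0$, and $K_u=1$ for the other keys. Let $\{w_{u,k}:u\text{ a key},\ 1\le k\le K_u\}$ be an orthonormal family in a Euclidean space $Z$ with norm $|\cdot|$. Define the unit vectors $e_u=K_u^{-1/2}\sum_kw_{u,k}$.

Let $H(0)=0$ and $H'(r)=\min\{(r-1)_+,1\}$, so that $0\le rH'(r)-H(r)\le3/2$ for $r\ge0$. On $Z$ define

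$$\begin{aligned}
|z|_u&=\max\{\langle p,z\rangle:|p|\le1,\ \langle p,e_u\rangle\le1/4\},\\
\varphi(z)&=H(|z|/2),\qquad b_u(z)=H(|z|_u)-\varphi(z),\\
\ell_{u,k}(z)&=-1-\frac k{2K}-\sqrt{K_u}\,\langle w_{u,k},z\rangle,\\
\psi_u(z)&=\max\Big\{|z|-2R,\ \max_k\ell_{u,k}(z)\Big\}.
\end{aligned}$$

The functions $H(|\cdot|_u)$, $\varphi$ and $\psi_u$ are convex, and $\nabla\varphi$ is Lipschitz with $|\nabla\varphi|\le1/2$. From $|z|_u\le|z|$, and by averaging the $\ell_{u,k}$ over $k$, we obtain

$$-\varphi(z)\le b_u(z)\le|z|/2,\qquad\psi_u(z)\ge-|z|-3/2.\tag{3.1}$$

If $\langle e_u,z\rangle\le|z|/4$, then $|z|_u=|z|$ and $b_u(z)\ge0$. Thus $b_u$ carries no information about $e_u$ outside a cone. The next lemma shows that it nevertheless has a descent direction everywhere away from the origin.

LEMMA **3.2.** *Let $g\in\partial b_u(z)$ and $v=e_u-z/(2\max\{1,|z|\})$. Then*

$$\langle g,v\rangle\le-\tfrac18H'(|z|/2)\qquad\text{and}\qquad\langle g,z\rangle\ge b_u(z)-3/2.$$

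*Proof.* If $|z|\le1$, then $g=0$ and $b_u(z)=0$. Otherwise put $\hat z=z/|z|$, $\gamma=\langle e_u,\hat z\rangle$ and $\nu=|\hat z|_u$. We have $g=\lambda p-\lambda'\hat z/2$, where $\lambda=H'(\nu|z|)$, $\lambda'=H'(|z|/2)$, and $p$ attains the maximum defining $|z|_u$. The second claim follows from the bounds on $rH'(r)-H(r)$.

If $\gamma\le1/4$, then $p=\hat z$ and $\lambda\ge\lambda'$, so $\langle g,v\rangle=(\lambda-\lambda'/2)(\gamma-1/2)\le-\lambda'/8$.

If $\gamma>1/4$, then $\langle p,e_u\rangle=1/4$. The feasible vector $\hat z-(\gamma-1/4)e_u$ shows that $\nu\ge1-\gamma(\gamma-1/4)\ge5/4-\gamma$. Since $H'$ is nondecreasing, $(\lambda-\lambda')(1/4-\nu/2)\le0$. Therefore

$$\langle g,v\rangle=\lambda\Big(\frac14-\frac\nu2\Big)-\frac{\lambda'}2\Big(\gamma-\frac12\Big)\le\lambda'\,\frac{1-\nu-\gamma}2\le-\frac{\lambda'}8.\qquad\square$$

**Variables.** Let the index $a$ range over all keys, $o$, and all blocks. Put

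$$\Lambda_a=\sqrt{\min\{\sigma_a,K\}},\qquad\rho_a=\sigma_a/\Lambda_a.$$

The variable is $x=(t,(z_\beta),(y_a))$, with $t,y_a\in\mathbb R$ and $z_\beta\in Z$. We use the Euclidean norm

$$\|x\|^2=t^2+\sum_\beta\rho_\beta^2|z_\beta|^2+\sum_a\rho_a^2y_a^2.$$

Gradients in $x$ refer to this norm, which a diagonal change of variables turns into the standard one. We abbreviate $z_{\beta(u)}$ to $z_u$.

Writing $\Lambda_m$ for the value of $\Lambda_a$ at level $m$, we have

$$\sigma_a\le\rho_a^2\le\sigma_a^2,\qquad\sum_a\sigma_a^2\le CT^2,\qquad\sum_{m=0}^J\Lambda_m^{-2}\le2+\frac{J+1}K\le3.\tag{3.2}$$

The last estimate is the source of the condition $Q\gtrsim\log\kappa$.

**The convex term.** Let $A_u=\sigma_u(y_u+y_{\beta(u)}+\varphi(z_u))$. We define $h$ as the maximum of the following pieces:

* the constant $0$;
* for each block $\beta$, the *cap* $\sigma_\beta(|z_\beta|-R)$;
* for each key $u$, the *check* $A_u+\sigma_ub_u(z_u)$;
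* for each arrow $u\to c$, the *guide* $A_u+\sigma_c\psi_c(z_c)$.

Every piece is convex, because $\varphi$ cancels in the checks.

**The smooth term.** Define the residuals

$$\xi_u=y_u-\tau(s_u),\qquad\xi_\beta=y_\beta+\varphi(z_\beta),$$

so that

$$A_u=\sigma_u\big(\tau(s_u)+\xi_u+\xi_{\beta(u)}\big).\tag{3.3}$$

Let $P(\xi)=\xi^2$ for $|\xi|\le1$ and $P(\xi)=2|\xi|-1$ otherwise. Let $\theta(t)=T-t-1/2$ for $t\le T-1$ and $\theta(t)=(t-T)^2/2$ otherwise. Set

$$f_0(x)=\theta(t)+\sum_a\sigma_aP(\xi_a),\qquad f(x)=f_0(x)+\tfrac12(\|x\|-C_*T)_+^2,$$

where the universal constant $C_*$ is chosen in Lemma 3.5. Write $F_0=f_0+h$ and $F=f+h$. Note that $f$ does not depend on the hidden vectors.

### 3.2 Theoretical properties

LEMMA **3.3.** *The function $h$ is $4\sqrt K$-Lipschitz, $\nabla f$ is $L_0$-Lipschitz for a universal $L_0\ge1$, and $\min F_0=0$.*

*Proof.* Each piece of $h$ is a sum of at most four terms. Each term is $\sqrt K$-Lipschitz, since $\sigma_a/\rho_a=\Lambda_a\le\sqrt K$ and $\Lambda_c\sqrt{K_c}\le\sqrt K$.

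The function $f_0$ has a locally Lipschitz gradient. Along a line with direction $\dot x$, its second derivative is almost everywhere at most $\dot t^2+2\sum_a\sigma_a(\dot\xi_a^2+|\ddot\xi_a|)$ in absolute value. At most $41$ indices $u$ of each level have $|s_u|\le20$. So by (3.2) this quantity is at most

$$C\Big(\dot t^2\sum_m2^{-m}+\sum_\beta\sigma_\beta|\dot z_\beta|^2+\sum_a\sigma_a\dot y_a^2\Big)\le C\|\dot x\|^2.$$

The term $f-f_0$ is half the squared distance to a ball, and has a $1$-Lipschitz gradient.

Clearly $F_0\ge0$. Take $t=T$. Set $z_\beta=Re_u$ if $\beta$ has a live key $u$, and $z_\beta=0$ otherwise. Choose the $y_a$ so that all residuals vanish. Then $f_0=0$ and the caps are nonpositive.

* For a live key $c$ we have $b_c(z_c)=-R/4$ and $\psi_c(z_c)=-R$. Since $\tau\le256$, its check and the guides into it are negative.
* For a dead key $c$ we have $b_c(z_c)\le R/2$ and $\psi_c(z_c)<0$. By Lemma 3.1(c), the same conclusion holds.

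Hence $F_0=0$ at this point. □

We now examine a subgradient $\zeta\in\partial F_0(x)$. It equals $\nabla f_0(x)$ plus a convex combination of subgradients of the active pieces of $h$. Fix such a combination. Let $\alpha_a$ be the total weight of the pieces that contain $y_a$, so that $0\le\alpha_a\le1$ and $\sum_a\alpha_a\le2$. Let $\zeta_a$ be the component of $\zeta$ along the unit vector in the direction of $y_a$. Then

$$P'(\xi_a)+\alpha_a=\zeta_a/\Lambda_a.\tag{3.4}$$

The direction $\dot t=1$, $\dot y_u=\tau'(s_u)/\sigma_u$ leaves all residuals unchanged to first order. Its squared norm is $1+\sum_u\tau'(s_u)^2/\Lambda_u^2\le C$, by (3.2). Pairing it with $\zeta$ gives

$$\Big|\theta'(t)+\sum_u\alpha_u\tau'(s_u)\Big|\le C\|\zeta\|.\tag{3.5}$$

The next lemma is the main step. It rules out spurious near-stationary points.

LEMMA **3.4.** *There is a universal $c_1>0$ such that, if $\zeta\in\partial F_0(x)$ and $\|\zeta\|\le c_1$, then $F_0(x)\le CT\|\zeta\|^2$ and $\|x\|\le CT$.*

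*Proof.* We take $c_1\le1/2$. Then (3.4) gives $|P'(\xi_a)|<2$, so $|\xi_a|<1$ for all $a$. By (3.3),

$$|A_u-\sigma_u\tau(s_u)|\le2\sigma_u,\qquad A_u\le258\sigma_u.\tag{3.6}$$

Also (3.5) gives $t\le T+C<9T$, so the root has phase less than $8$.

Assign each cap to its block, the check of $c$ to $\beta(c)$, and each guide into $c$ to $\beta(c)$. Call the check of $c$ *stuck* if $|z_c|<4$. Let $\omega_\beta$ be the total weight of the pieces assigned to $\beta$ other than stuck checks, and let $\omega=\sum_\beta\omega_\beta$.

*Step 1: $\omega\le C\|\zeta\|$.* Fix a block $\beta$, and write $z=z_\beta$ and $\sigma=\sigma_\beta$. Every active piece has value at least $\sigma(|z|-R)_+$. By (3.1), (3.6) and Lemma 3.1(c), the check of a dead key is at most $\sigma(2-2R+|z|/2)$, so it is inactive.

In an active guide into $c$, the term $|z|-2R$ cannot attain $\psi_c(z)$, because $A_u\le516\sigma$. Hence every $g\in\partial\psi_c(z)$ is a convex combination of slopes of active $\ell_{c,k}$, and

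$$\langle g,z\rangle\ge\psi_c(z)+1,\qquad\langle g,e_c\rangle=-1,\qquad\langle g,e_{c'}\rangle=0\quad(c'\ne c).$$

Let $e$ be the vector $e_c$ of the live key of $\beta$, or $e=0$ if there is none. Put $v=e-z/(2\max\{1,|z|\})$. For an active check or guide assigned to $\beta$, let $g$ be the relevant subgradient of $b_c$ or $\psi_c$. There are three cases.

* *Check of the live key.* By Lemma 3.2, $\langle g,v\rangle\le0$, and $\langle g,v\rangle\le-1/8$ unless the check is stuck. Activity gives $b_c(z)\ge-258$, so $\langle g,z\rangle\ge-260$.
* *Guide into the live key.* By (3.1), $\langle g,z\rangle\ge-|z|-1/2$, so $\langle g,v\rangle\le-1/4$. Activity gives $\langle g,z\rangle\ge-516$.
* *Guide into a dead key.* Here $A_u\le\sigma(1-R)$, so activity gives $\langle g,z\rangle\ge\max\{R,|z|\}$. Since $\langle g,e\rangle=0$, we get $\langle g,v\rangle\le-1/2$.

If $|z|<R$, the cap is inactive and we set $v'=v$. If $|z|\ge R$, we set $v'=v-z/|z|$. This change raises the inner products above by at most $516/R<1/16$, and the gradient $g=z/|z|$ belonging to the cap satisfies $\langle g,v'\rangle\le-1/2$. In both cases $|v'|\le5/2$, stuck active checks have $\langle g,v'\rangle\le0$, and all other active pieces assigned to $\beta$ have $\langle g,v'\rangle\le-1/16$.

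Now consider the direction $\dot z_\beta=v'$, $\dot y_\beta=-\langle\nabla\varphi(z),v'\rangle$. It has norm at most $3\rho_\beta$, and it leaves $f_0$ and all $A_u$ unchanged to first order. Let $\zeta^\beta$ be the projection of $\zeta$ onto the coordinates $(z_\beta,y_\beta)$. Pairing gives $\sigma\omega_\beta/16\le3\rho_\beta\|\zeta^\beta\|$, that is,

$$\omega_\beta\le48\|\zeta^\beta\|/\Lambda_\beta.$$

The Cauchy-Schwarz inequality and (3.2) yield $\omega\le C\|\zeta\|$.

*Step 2: no stuck check is active.* Suppose that the check of $c$ is stuck and active. By (3.1) and (3.6), its value is at most $\sigma_c(\tau(s_c)+4)$. This value is nonnegative, so $s_c\in[0,18]$. If $s_c\notin(2,8)$, then Lemma 3.1(b) provides a guide into $c$ whose value is at least

$$\sigma_c(\tau(s_c)+18)-4\sigma_c-\tfrac{11}2\sigma_c>\sigma_c(\tau(s_c)+4).$$

This contradicts activity. So every active stuck check has phase in $(2,8)$.

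Such a check has value at least $\sigma_c(60-2-1/2)>0$, so the piece $0$ is inactive. The stuck checks therefore carry total weight $1-\omega$, and Lemma 3.1(a) gives

$$\theta'(t)+\sum_u\alpha_u\tau'(s_u)\ge-1+8(1-\omega)-C\omega.$$

For small $c_1$ this contradicts (3.5) and Step 1.

*Step 3: conclusion.* The piece $0$ has weight $1-\omega>0$, so $h(x)=0$. Moreover $\sum_a\alpha_a\le2\omega\le C\|\zeta\|$. By (3.5), $|\theta'(t)|\le C\|\zeta\|<1$, so $|t-T|<1$ and $\theta(t)\le C\|\zeta\|^2$. By (3.4),

$$\sum_a\sigma_aP(\xi_a)=\frac14\sum_a\sigma_aP'(\xi_a)^2\le T\sum_a(\alpha_a^2+\zeta_a^2)\le CT\|\zeta\|^2.$$

Finally, $h(x)=0$ forces $|z_\beta|\le R$, and then $|y_a|\le2R+1$. Thus $\|x\|\le CT$ by (3.2). □

It remains to handle points with large subgradients, where the value of $F$ may be large.

LEMMA **3.5.** *For a sufficiently large universal $C_*$, we have $\min F=0$ and $F(x)\le CT\|\zeta'\|^2$ for all $x$ and $\zeta'\in\partial F(x)$. Consequently **A3** holds with $L=L_0$ and $L/\mu=C_1T$, where $C_1$ is universal.*

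*Proof.* We first show that every $\zeta\in\partial F_0(x)$ satisfies

$$\langle\zeta,x\rangle\ge F_0(x)-CT(1+\|\zeta\|).\tag{3.7}$$

Write $\langle\nabla\xi_a(x),x\rangle=\xi_a+E_a$. Then $0\le E_\beta\le3/2$ and $E_u=\tau(s_u)-t\tau'(s_u)/\sigma_u$. If $\tau'(s_u)\ne0$, then $|t|\le21T$, and this happens for at most $41$ indices of each level. Hence (3.2) gives

$$\max_a\sigma_a|E_a|\le CT,\qquad\sum_a\sigma_a^2E_a^2/\Lambda_a^2\le CT^2.$$

Together with (3.4), this yields $\sum_a\sigma_a|P'(\xi_a)E_a|\le CT(1+\|\zeta\|)$. Now (3.7) follows from the convexity of $h$, $\theta$ and $P$, since $h(0)=P(0)=0$ and $\theta(0)\le T$.

Let $r=(\|x\|-C_*T)_+$ and write $\zeta'=\zeta+rx/\|x\|$ with $\zeta\in\partial F_0(x)$, omitting the last term when $r=0$.

If $\|\zeta\|\le c_1$, then for large $C_*$ Lemma 3.4 gives $r=0$ and the claimed inequality. Applied to a minimizer of $F_0$ with $\zeta=0$, it also gives $\min F=0$.

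If $\|\zeta\|>c_1$, then (3.7) gives $\langle\zeta,x\rangle\ge F_0(x)-C'T\|\zeta\|$ for a universal $C'$. Take $C_*\ge2C'$. When $r>0$ we then have $\langle\zeta,x\rangle\ge-\|\zeta\|\|x\|/2$. So in all cases $\|\zeta'\|^2\ge(\|\zeta\|^2+r^2)/2$, and

$$F(x)\le(C_*T+r+C'T)\|\zeta\|+r^2/2\le CT(\|\zeta\|^2+r^2)\le2CT\|\zeta'\|^2.$$

The last statement follows from Lemma 2.2. □

### 3.3 Complexity under the PPL inequality

We first show that a point with a small value must display a late key.

LEMMA **3.6.** *If $\langle e_u,z_u\rangle\le|z_u|/4$ for every key with $t_u>T/2$, then $F(x)\ge T/4$.*

*Proof.* If $t\le T/2+4$ or $t\ge2T$, then already $\theta(t)\ge T/4$. Otherwise choose $m\ge0$ with $4\le(t-T/2)/2^m<8$. Then $2^m\le T/4$, so there is a key $u$ of level $m$ with date $T/2+2^m$. Its phase lies in $[3,7)$, and $b_u(z_u)\ge0$. Keep only $\theta$, the check of $u$, and the penalties of $\xi_u$ and $\xi_{\beta(u)}$. Since $\xi+P(\xi)\ge-1/4$, we get

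$$F(x)\ge(T-t-\tfrac12)+2^m(60-\tfrac12)\ge T/2-1/2.\qquad\square$$

Put $k_0=\lfloor K/25\rfloor$ and $\eta=1/(20RK)$. For $j=(i-1)k_0+k$ with $1\le i\le T/2$ and $1\le k\le k_0$, we define a function $h^j$ by two changes to $h$:

* Replace $|\cdot|_u$ by $|\cdot|$ for every key with $t_u\ge i$.
* Delete every $\ell_{c,k'}$ with $t_c\ge i$, except those with $c=(0,i)$ and $k'\le k$.

Let $\mathcal W_j$ consist of the hidden vectors of all keys with date at least $i$, except the $w_{(0,i),k'}$ with $k'<k$. The functions $h^1,\dots,h^{j-1}$ do not depend on the vectors in $\mathcal W_j$.

LEMMA **3.7.** *Suppose that*

$$\sqrt K\,|\langle w,z_\beta\rangle|\le\eta|z_\beta|\qquad\text{for all }w\in\mathcal W_j\text{ and all blocks }\beta.\tag{3.8}$$

*Then $h=h^j$ in a neighborhood of $x$, and $F(x)\ge T/4$.*

*Proof.* Every key with $t_u\ge i$ satisfies

$$\langle e_u,z_u\rangle\le\big(\sqrt{k_0/K}+\eta\big)|z_u|\le(1/5+\eta)|z_u|.$$

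So Lemma 3.6 applies. Also $H(|\cdot|_u)=H(|\cdot|)$ near $z_u$, including when $z_u=0$, where both functions vanish nearby. In particular, the check of such a key is at least $A_u$.

It remains to show that each deleted term $A_u+\sigma_c\ell_{c,k'}(z_c)$ is strictly smaller at $x$ than a retained one. If $|z_c|>4R$, then $\ell_{c,k'}(z_c)<\eta|z_c|<|z_c|-2R$. If $|z_c|\le4R$, the right side of (3.8) for this block is at most $1/(5K)$, and there are two cases.

* If $c=(0,i)$, then $k'>k$, and $\ell_{c,k}(z_c)-\ell_{c,k'}(z_c)\ge\frac1{2K}-\frac2{5K}>0$.
* Otherwise every arrow $u\to c$ has $t_u\ge i$. Since $\ell_{c,k'}(z_c)<0$, the deleted term is less than $A_u$, and hence less than the check of $u$. □

This proof uses nothing about $t$ or the $y_a$. So an algorithm gains nothing from queries that violate the relations encoded in $f$. We can now prove the main theorem.

THEOREM **3.1.** *There are universal constants $C_0,c_0>0$ with the following property. Suppose that $\kappa\ge C_0$ and $Q\ge C_0\log\kappa$. Then, in some dimension $d\le(\kappa Q)^{C_0}$, there are a function $f$ and a finite family $\mathcal H$ such that every pair $(f,h)$ with $h\in\mathcal H$ satisfies **A1**–**A3**. For every randomized algorithm that knows $f$ and makes at most*

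$$c_0\kappa Q=c_0\frac{L\chi^2}{\mu^2\epsilon}$$

*queries to a local oracle for $h$, there is an $h\in\mathcal H$ on which its output satisfies*

$$\mathrm{Prob}\big(F(\hat x)-F^*\ge4\epsilon\big)\ge1/2.$$

*Proof.* We first treat the unscaled instance. There are at most $2TK$ hidden vectors. Let $Z$ be the orthogonal sum of one copy of $\mathbb R^{d_0}$ for each of them. Draw the vectors independently, each uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$ in its own copy. This gives a finite family of functions $h$.

Consider an algorithm with at most $k_0T/2-1$ queries. Fix its internal randomness and regard its output as one more query. In a *reference run*, answer query $j$ using $h^j$ in place of $h$, extending the algorithm arbitrarily to inconsistent answers.

The $j$-th point of the reference run is independent of $\mathcal W_j$. By Hoeffding's inequality, each inequality in (3.8) fails at this point with probability at most $2\exp(-d_0\eta^2/(2K))$. For $d_0=\lceil CK^3\log(TK)\rceil$, a union bound shows that with probability at least $1/2$ all points of the reference run satisfy their conditions (3.8).

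On this event, Lemma 3.7, locality and induction show that the true run equals the reference run, and that $F(\hat x)\ge T/4$. Averaging over the internal randomness and the finite family yields one $h$ for which $F(\hat x)\ge T/4$ with probability at least $1/2$.

We now rescale. Let $T$ be the largest power of two with $C_1T\le\kappa$, and let $K=\lfloor Q/(512C_1)\rfloor$. For large $C_0$, the requirements on $J$ and $K$ hold. Replace $f$ and $h$ by $\lambda f(\cdot/r)$ and $\lambda h(\cdot/r)$, where

$$\lambda=16\epsilon/T,\qquad r^2=\lambda L_0/L.$$

By Lemmas 3.3 and 3.5, **A1** holds, and **A3** holds with the constant $L/(C_1T)\ge\mu$. The squared Lipschitz constant of the convex term is at most

$$\frac{16K\lambda^2}{r^2}=\frac{256K\epsilon L}{TL_0}\le512C_1K\mu\epsilon\le\chi^2.$$

The gap $T/4$ becomes $4\epsilon$. Finally, $k_0T/2-1\ge c_0\kappa Q$ for a universal $c_0>0$, and the dimension is polynomial in $TK$. □

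**Corollary 3.2.** *If $\kappa\ge C_0$ and $\epsilon\le\chi^2/(C_0\mu\log\kappa)$, then*

$$c_0\frac{L\chi^2}{\mu^2\epsilon}\le\mathcal N\le32\frac{L\chi^2}{\mu^2\epsilon}.$$

*Proof.* Combine Theorems 2.1 and 3.1. □

**Remark 3.1.** *Taking all component functions equal to $f$ places the example in the finite-sum setting of [15], for any number of components. The bound holds however many component gradients or higher derivatives of $f$ are evaluated, and for any choice of the subproblem matrices.*

## 4 Extrapolation for (1.1) at low accuracy

We now show that Theorem 3.1 fails when $Q$ is much smaller than $\log\kappa$. The method of this section performs global minimizations that involve only $f$. It serves to bound $\mathcal N$ and is not meant as a practical algorithm. Throughout the section we assume **A1**–**A3**.

Since $f\ge F^*-h$, the minimum in

$$\Phi(y)=\min_x\{f(x)+4\chi\|x-y\|\}+h(y)$$

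is attained at some point $S(y)$. The function $\Phi$ is $5\chi$-Lipschitz, can be evaluated with one call, and satisfies

$$F^*\le F(S(y))+3\chi\|S(y)-y\|\le\Phi(y)\le F(y).\tag{4.1}$$

Fix $0<\Delta\le5\chi^2/\mu$ and put

$$Q_\Delta=\frac{\chi^2}{\mu\Delta},\qquad\delta=\frac\Delta{4\kappa},\qquad s=\frac{\sqrt{\mu\Delta}}8\le\chi.$$

LEMMA **4.1.** *Given $y$ and $r\in(0,1]$, with $\mathcal O(Q_\Delta)$ calls one can find either a point $x$ with $F(x)-F^*\le\Delta/2$, or a point $y'$ with*

$$\|y'-y\|\le r\delta/s\qquad\text{and}\qquad\Phi(y')\le\Phi(y)-r\delta.$$

*Proof.* Let $x=S(y)$. Compute $x^+$ by Lemma 2.1 with tolerance $\delta$, and evaluate $D=F(x)-q_x(x^+)$. This takes at most $32Q_\Delta+2=\mathcal O(Q_\Delta)$ calls. If $D<\delta$, then **A3** gives $F(x)-F^*\le2\kappa\delta=\Delta/2$.

Otherwise, strong convexity of $q_x$ gives

$$\|x^+-x\|\le\sqrt{2(D+\delta)/L}+\sqrt{2\delta/L}\le4\sqrt{D/L}\le D/s.$$

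A point of the segment $[y,x]$ at distance $l$ from $y$ has $\Phi\le\Phi(y)-3\chi l$. So if $s\|x-y\|\ge r\delta$, we take the point with $l=r\delta/s$. If not, we take $y'=x+\lambda(x^+-x)$ with $\lambda=(r\delta-s\|x-y\|)/D\in(0,1]$. Then $\|y'-y\|\le r\delta/s$, and convexity of $q_x$ and (4.1) give

$$\Phi(y')\le F(x)-\lambda D\le\Phi(y)-r\delta.\qquad\square$$

We call the second outcome a *step of size $r$*. The first outcome *interrupts* the computation.

From now on, measure values in units of $\delta$ and distances in units of $\delta/s$. A step of size $r$ moves by at most $r$ and lowers $\Phi$ by at least $r$. The Lipschitz constant of $\Phi$ is at most $G=40\sqrt{Q_\Delta}\ge1$.

---

**Algorithm 4.1** $\mathrm{Descend}(m,y,l)$

**Input:** An integer $m\ge0$, a point $y$ and a level $l\ge\Phi(y)$.

1. If $m=0$, take a step of size $1$ from $y$ and return its endpoint with weight $W=1$.
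2. Run $\mathrm{Descend}(m-1,y,l)$, obtaining a point $y+v_1$ and a weight $W_1$.
3. If $\Phi(y+2v_1)\le l-2^m+W_1/4$, take $\lceil W_1/4\rceil$ consecutive steps of total size $W_1/4$ from $y+2v_1$. Return the endpoint with weight $W=5W_1/4$.
4. Otherwise run $\mathrm{Descend}(m-1,y+v_1,l-2^{m-1})$, obtaining $y+v_1+v_2$ and $W_2$. Return this point with weight $W=W_1+W_2$.

**Output:** A point $y+v$ with $\Phi(y+v)\le l-2^m$, and a weight $W$.

---

By induction, a completed run has $1\le W\le2^m$ and takes at most $4W$ steps, because $\lceil W_1/4\rceil\le W_1$. It makes fewer tests in line 3 than steps. An interrupted run makes at most $2^m$ attempted steps and at most $2^m$ tests.

LEMMA **4.2.** *A completed run with $m\ge1$ has $W\le2^m\sqrt{512G^2/m}$.*

*Proof.* Put $\lambda=\|v\|/2^m$, $\nu=W/2^m$ and $U=\lambda^2+\nu^2+2\nu$. We prove by induction on $m\geq 0$ that

$$U+\frac{m\nu^2}{128G^2}\le4.\tag{4.2}$$

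This is clear for $m=0$. For $m\ge1$, use the subscripts $1$ and $2$ for the corresponding quantities of the recursive runs.

If line 3 returns, then $\nu=5\nu_1/8$ and $\lambda\le\lambda_1+\nu_1/8$. Since $\lambda_1\le2$ by (4.2),

$$U\le U_1+\frac{\nu_1}2+\frac{\nu_1^2}{64}-\frac{39\nu_1^2}{64}-\frac{3\nu_1}4\le U_1-\nu^2.$$

As $\nu\le\nu_1$, we obtain (4.2).

If line 4 returns, the failed test and the Lipschitz continuity of $\Phi$ give $\|v_1-v_2\|\ge W_1/(4G)$. We have $\nu=(\nu_1+\nu_2)/2$, and the parallelogram identity yields

$$U\le\frac{U_1+U_2}2-\frac{\nu_1^2}{64G^2}-(\nu-\nu_1)^2\le\frac{U_1+U_2}2-\frac{\nu^2}{128G^2}.$$

As $\nu^2\le(\nu_1^2+\nu_2^2)/2$, we again obtain (4.2). The lemma follows because $U\ge0$. □

THEOREM **4.1.** *For all $\kappa\ge2$ and $Q>0$,*

$$\mathcal N\le C\kappa Q\sqrt{\frac Q{\log\kappa}}.$$

*In particular, $\mathcal N/(\kappa Q)\to0$ as $Q/\log\kappa\to0$. So the threshold $C_0\log\kappa$ in Theorem 3.1 cannot be replaced by any function that is $o(\log\kappa)$.*

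*Proof.* Suppose that we have a point with gap at most $\Delta$. Put $m=\lceil\frac12\log_2\kappa\rceil$ and run Algorithm 4.1 repeatedly, each time from the last output and its level, until it is interrupted. This produces a point with gap at most $\Delta/2$.

By (4.1), $\Phi$ can fall by at most $4\kappa$ units, so at most $4\kappa/2^m$ runs are completed. By Lemma 4.2, the total number of steps and tests is

$$\mathcal O\big(\kappa G/\sqrt m+2^m\big)=\mathcal O\big(\kappa\sqrt{Q_\Delta/\log\kappa}\big),$$

where we used $Q_\Delta\ge1/5$. Each of them costs $\mathcal O(Q_\Delta)$ calls.

Start from (2.1) and apply this procedure for the values $\Delta=2^{-j}\cdot5\chi^2/\mu$ that exceed $\epsilon$. The numbers $Q_\Delta$ double at each stage and stay below $Q$, so the costs sum to the stated bound. □

## 5 Summary

We determined the dimension-free number of subgradients of the convex term needed under the PPL inequality. It is $\Theta(L\chi^2/(\mu^2\epsilon))$ when $L/\mu\ge C_0$ and $\epsilon\le\chi^2/(C_0\mu\log(L/\mu))$. Thus the logarithm in the bound of Wang and Zhang can be removed, and in this range nothing more can be gained, even with randomization and complete knowledge of the smooth term. For known $f$, the restriction on $\epsilon$ has the correct order. We have not determined the exact complexity when $\chi^2/(\mu\epsilon)$ is below $C_0\log(L/\mu)$, nor the complexity in a fixed dimension.
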